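# The Growth of Convex Hull Value Iteration in Deterministic Markov Decision Processes with Many Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many vectors Convex Hull Value Iteration [Barrett and Narayanan, 2008] must store after $t$ iterations on a deterministic multiobjective Markov decision process (MOMDP) with $n$ states and $k$ objectives. Parametric shortest path methods give a bound that grows like $t^{O(k\log n)}$. We show that the number does not grow with $t$ at all: it is at most $|A|^{2(k-1)}n^{O(k\log n)}$ for every horizon, discount factor and reward function, and the exponent $k\log n$ is optimal for $k\le\sqrt n$. The reason is that every vertex of every iterate comes from a walk that spends all but $n^2+n-2$ steps on one simple cycle. To our knowledge, results of this kind were known only without discounting. We then let the discount factor depend on the action, as happens when actions risk ending the episode. The hulls now stay bounded for all rewards exactly when no walk contains two cycles with different discount rates. If a walk can contain $q$ different rates, the worst-case growth is $\Theta(t^{\min(k,q)-1})$.

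## 1 Introduction

An agent that does not yet know how to weigh its objectives can plan for all weightings at once. Convex Hull Value Iteration does this by keeping, at each state, the convex hull of the return vectors achievable in $t$ steps. Its cost is governed by the number of vertices of these hulls.

Foote and Chu [n.d.] propose pruning the hulls of a deterministic MOMDP because they can be large as a function of the number of states. Their experiment suggests a second source of growth. The exact algorithm gave them 101 vectors on Deep Sea Treasure, a benchmark whose standard version has only ten treasures. An iterate describes time-dependent plans, and the number of such plans is exponential in $t$. So we ask: *if the MOMDP is held fixed and the algorithm is left to run, do its hulls keep growing?*

The answer depends on how the future is discounted. With a common discount factor the hulls stay bounded (Theorem 5), and their sizes are eventually periodic (Theorem 6). Arbitrarily small differences between the discount factors of different actions can destroy this. Theorem 7 determines when they do, and gives the exact worst-case exponent of growth. The upper bounds all rest on one identity, which describes how the return of a walk changes when its cycles are deleted or repeated.

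## 2 Preliminaries

### 2.1 Deterministic Multiobjective Markov Decision Processes

A deterministic MOMDP is a directed multigraph on $n$ states, with at most $|A|$ edges (actions) leaving each state. Each edge $e$ has a reward $r(e)\in\mathbb R^k$, where $k\ge2$, and a discount factor $\gamma(e)\in(0,1)$. In the usual model all edges have a *common discount* $\gamma$.

A walk $W=e_0\cdots e_{t-1}$ has length $|W|=t$. Put $\Gamma_i=\gamma(e_0)\cdots\gamma(e_{i-1})$, with $\Gamma_0=1$. The discount and return of $W$ are
$$\gamma(W)=\Gamma_t,\qquad R(W)=\sum_{i<t}\Gamma_i\,r(e_i).$$

A *loop of $W$* is a nonempty run of consecutive edges that ends at the state where it starts. A *simple cycle* is a nonempty closed walk that repeats no state except its starting one. Any $n$ consecutive edges of a walk contain a loop that is a simple cycle. Throughout, $L=\operatorname{lcm}(1,\dots,n)$.

### 2.2 Convex Hull Value Iteration

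Let $H_t(s)$ be the convex hull of the returns of all walks of length $t$ from $s$. Let $H_t(s,v)$ be the corresponding hull, possibly empty, for walks that end at $v$. Then $H_0(s)=\{0\}$ and
$$H_t(s)=\operatorname{conv}\bigcup_{e:s\to s'}\big(r(e)+\gamma(e)H_{t-1}(s')\big).$$
The algorithm of Barrett and Narayanan [2008] stores the vertices of each term in this union. We therefore study
$$N_t=\max_s\ \#\{\text{vertices of }H_t(s)\}.$$

We use two standard facts. First, a vertex of a polytope is the unique maximizer of $z\mapsto w\cdot z$ for a nonempty open set of weight vectors $w$. Second, $h\ge1$ hyperplanes through the origin divide $\mathbb R^k$ into at most $2h^{k-1}$ open convex cones, which we call *cells*.

Our upper bounds count all vertices. Our lower bounds on $N_t$ use only positive weight vectors, so they also hold if only Pareto-efficient vertices are kept.

## 3 Attempts to Bound the Hulls by Standard Methods

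Assume a common discount. One might first try the turnpike theorem of Shapiro [1968]. For a fixed $w$, it says that once enough time remains, an optimal plan uses only actions that are optimal for the infinite horizon. But the time required is not bounded over $w$. Suppose we choose between receiving $(1,0)$ once and receiving $(0,1-\gamma)$ at every step. For $w=(1-\theta,1)$ with $0<\theta<1$, the second option wins only when $\gamma^t<\theta$. A hull must serve all $w$ at once.

A second approach is to view the iteration as a parametric shortest path problem with $t$ layers. The halving argument of Gusfield [1980] then gives a bound that grows like $t^{O(k\log n)}$. We recall the argument in Section 5.2; see Barth et al. [2022] for earlier bounds with many parameters. It makes no use of the fact that all layers are the same.

The closest results concern the undiscounted case. There an optimal long walk can be taken to consist mostly of one repeated cycle [Papadimitriou and Tsitsiklis, 1987; Hartmann and Arguelles, 1999]. Kuo [2006] showed that the associated polytopes have boundedly many vertices. These arguments rely on a cycle contributing the same amount wherever it occurs. With discounting, deleting a cycle changes the value of everything after it.

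Finally, one might hope to bound the iterates by the size of the Pareto set they converge to. This is impossible.

**Theorem 1.** *Let $\gamma\in(0,1)$, let $n$ be large, and let $2\le k\le\sqrt n$. There is a deterministic MOMDP with at most $n$ states in which every state has just one Pareto-efficient infinite-horizon return, yet $N_t\ge n^{\Omega(k\log n)}$ for all $t\ge n$.*

*Proof.* We use a theorem of Carstensen [1983] (see also Mulmuley and Shah [2001]). There are acyclic graphs on $m$ nodes, with edge weights $a_e+b_e\theta$, for which the weight of the best source-to-sink path has $m^{\Omega(\log m)}$ linear pieces as a function of $\theta$. We may assume that best means heaviest and that every node lies on a source-to-sink path. After subdividing edges and translating $\theta$, we may also assume that the graph is layered and that every piece meets $\theta>0$.

Join $k-1$ such graphs in series, each with at most $\sqrt n$ nodes. Write $\delta_j$ for the $j$th unit vector. Give an edge in copy $j$, at overall depth $i$, the reward $\gamma^{-i}(a_e\delta_k+b_e\delta_j)$. For $w=(\theta_1,\dots,\theta_{k-1},1)$ the copies are optimized independently. Hence the hull of the returns of complete paths has $n^{\Omega(k\log n)}$ vertices that are optimal for positive weights.

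Subtract a fixed vector from all rewards to make them negative. Then add a fixed vector on the edges into the final sink, to make the return of every complete path positive. Both changes only translate the hull. Give every state except the sink a zero-reward edge to the source. Give the sink a self-loop whose reward is so negative that every walk using it has negative return in every coordinate.

Over an infinite horizon, every state other than the sink can achieve return $0$, and no return has a positive coordinate. The sink has only one walk. Over a horizon $t\ge n$, an optimal walk from the source for positive $w$ waits there and then follows a best complete path, arriving at time $t$. So the efficient vertices above, scaled by a power of $\gamma$, are vertices of the iterate. □

## 4 One-Cycle Walks via Prices

We need a way to compare loops at different places in a walk. For now the discount may depend on the edge. Fix $W=e_0\cdots e_{t-1}$ and let $F_i=\sum_{j=i}^{t-1}\Gamma_jr(e_j)$.

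For a nonempty closed walk $D$, let $\rho(D)=R(D)/(1-\gamma(D))$ be the return from repeating it forever. This ratio is familiar from discounted index rules [Gittins, 1979]. If $D=e_a\cdots e_{b-1}$ is a loop of $W$, then $F_a-F_b=(\Gamma_a-\Gamma_b)\rho(D)$. We can therefore define its *price* by either of the expressions
$$p(D)=\Gamma_a\rho(D)-F_a=\Gamma_b\rho(D)-F_b.\tag{1}$$
The price is the gain from staying on $D$ forever instead of finishing $W$. It depends on where $D$ occurs, but by (1) consecutive copies of $D$ have the same price.

**Lemma 2.** *Let $D_1,\dots,D_h$ be non-overlapping loops of $W$, listed from left to right. Form $W'$ by replacing each $D_i$ with $D_i^{m_i}$, where $m_i\ge0$. Put $g_0=1$ and $g_i=g_{i-1}\gamma(D_i)^{m_i-1}$. Then*
$$R(W')-R(W)=\sum_{i=1}^h(g_{i-1}-g_i)\,p(D_i),$$
*where all prices are computed in $W$.*

*Proof.* First replace a single loop $D=e_a\cdots e_{b-1}$ with $D^m$. The reward collected from position $a$ onward changes from $F_a=\Gamma_a\rho(D)-p(D)$ to
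$$\Gamma_a(1-\gamma(D)^m)\rho(D)+\gamma(D)^{m-1}F_b=\Gamma_a\rho(D)-\gamma(D)^{m-1}p(D).$$
So the return changes by $(1-\gamma(D)^{m-1})p(D)$.

Now make the replacements from left to right. When we reach $D_i$, the rest of the walk is unchanged, but its contribution has been multiplied by $g_{i-1}$. This step therefore changes the return by $(g_{i-1}-g_i)p(D_i)$. □

**Corollary 3.** *Let $W$ be a walk of length $t$ from $s$ whose return is a vertex of $H_t(s)$. If two non-overlapping loops of $W$ have the same length and discount, then doubling either one and deleting the other leaves the return unchanged.*

*Proof.* Call the loops $D_1,D_2$ and their discount $\lambda$. The two operations preserve length and change the return by
$$(1-\lambda)\big(p(D_1)-p(D_2)\big)\quad\text{and}\quad(1-\lambda^{-1})\big(p(D_1)-p(D_2)\big).$$
The scalar factors have opposite signs. A vertex is not interior to a segment of the polytope, so both changes are zero. □

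With prices in place of cycle means, we can use the divisibility argument from the undiscounted theory [Hartmann and Arguelles, 1999].

**Theorem 4.** *Assume a common discount and let $t\ge n$. Every vertex of $H_t(s,v)$ is the return of a walk $XC^mY$ of length $t$ from $s$ to $v$, where $C$ is a simple cycle and*
$$|X|+|Y|\le n(|C|+1)-2\le n^2+n-2.$$

*Proof.* Let the vertex $z$ be the unique maximizer for $w$. We first remove ties between walks. The returns of two different walks of length $t$ are different polynomials in the discount factor and the scalar edge rewards. So an arbitrarily small perturbation of $\gamma$ and of the numbers $w\cdot r(e)$ makes all these returns distinct. If the perturbation is small enough, the unique best walk $W$ from $s$ to $v$ is also optimal for the original data, and so has vector return $z$. We work with the perturbed scalar data from now on.

Among the loops of $W$ that are simple cycles, choose one of greatest price. Call it $C$ and put $\ell=|C|$. Extend this occurrence in both directions to write $W=XC^mY$, where $X$ does not end with $C$ and $Y$ does not begin with $C$.

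Suppose that $\lfloor|X|/n\rfloor+\lfloor|Y|/n\rfloor\ge\ell$. Then $X$ and $Y$ together contain $\ell$ non-overlapping simple cycles. Two of the $\ell+1$ partial sums of their lengths agree modulo $\ell$. Hence a nonempty subset of them has total length $a\ell$, for some integer $a\ge1$. Delete that subset and replace the chosen occurrence of $C$ with $C^{a+1}$. This gives a walk $W'=X'C^{m+a}Y'$ with the same length and endpoints.

Apply Lemma 2. Since the length is unchanged, the last $g_i$ equals $1$, and the coefficients sum to zero. Every deleted loop has a negative coefficient and a price of at most $p(C)$. Thus $W'$ is at least as good as $W$, and so $W'=W$.

The block $C^{m+a}$ in $W'$ covers the positions of the block $C^m$ in $W$. The edges of $C$ are distinct, so the two blocks are offset by a multiple of $\ell$. Hence $X$ ends with $C$ or $Y$ begins with $C$, a contradiction.

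Therefore $\lfloor|X|/n\rfloor+\lfloor|Y|/n\rfloor\le\ell-1$, which gives $|X|+|Y|\le n(\ell-1)+2(n-1)$. □

The leading term $n^2$ cannot be improved, as Wielandt's classical graph shows. Take a zero-reward cycle $0\to1\to\cdots\to n-1\to0$ and add an edge $n-2\to0$ with reward $-1$. A closed walk at $0$ of large length $t\equiv1\pmod n$ must use the short cycle at least $n-1$ times. The unique best one uses it exactly $n-1$ times, at the very end. This forces $|X|+|Y|\ge(n-1)(n-2)$.

## 5 Hulls Under a Common Discount

In this section $n\ge2$ and $B=n^2+n-2$.

### 5.1 The Algorithm

Theorem 4 expresses every later iterate in terms of the first $B$. For $t\ge B$,
$$H_t(s,s')=\operatorname{conv}\bigcup_{v,\ell,i,j}\left(H_i(s,v)+\frac{\gamma^i-\gamma^{t-j}}{1-\gamma^\ell}H_\ell(v,v)+\gamma^{t-j}H_j(v,s')\right).\tag{2}$$
The sums are Minkowski sums. The union is over states $v$, lengths $1\le\ell\le n$, and integers $i,j\ge0$ with $i+j\le B$ and $i+j\equiv t\pmod\ell$.

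Indeed, each term is the hull of the returns of the walks $XC^{(t-i-j)/\ell}Y$ from $s$ to $s'$ in which $|X|=i$, $|Y|=j$, and $C$ is a closed walk of length $\ell$ at $v$. This gives one inclusion, and Theorem 4 gives the other. Algorithm 1 uses (2) to skip all later backups.

**Algorithm 1** Hull Extrapolation

```
Input:  A deterministic MOMDP with common discount γ, and t ≥ B.
Output: H_t(s) for every state s.
1: H_0(u,v) ← {0} if u = v, and ∅ otherwise
2: for i = 1, ..., B do
3:    for each pair of states (u,v) do
4:       H_i(u,v) ← conv ⋃_{e: u→u'} ( r(e) + γ H_{i-1}(u',v) )
5: compute every H_t(s,s') by equation (2)
6: return conv ⋃_{s'} H_t(s,s') for every s
```

### 5.2 Complexity

**Theorem 5.** *With a common discount, every $H_t(s)$ and $H_t(s,v)$ has at most $|A|^{2(k-1)}n^{O(k\log n)}$ vertices. The implied constant is absolute.*

*Proof.* We apply Gusfield's halving argument, but only up to length $B$. Say that an open convex cone is *$b$-settled* if each nonempty $H_i(u,v)$ with $i\le b$ has one point that is optimal for every $w$ in the cone. Comparing all pairs of parallel edges takes at most $n|A|^2$ hyperplanes, and the resulting cells are $1$-settled.

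Consider a $b$-settled cone with $b<B$, and let $b<i\le2b$. Split a walk of length $i$ after $b$ steps. This shows that on the cone, the optimum over $H_i(u,v)$ is attained at one of at most $n$ fixed points, one for each intermediate state. Comparing these points for all $i,u,v$ takes at most $bn^2\binom n2\le n^6$ hyperplanes. They split the cone into at most $2n^{6(k-1)}$ cones that are $2b$-settled.

After $\lceil\log_2B\rceil$ rounds we have at most
$$2(n|A|^2)^{k-1}\big(2n^{6(k-1)}\big)^{\lceil\log_2B\rceil}$$
cones. They are $B$-settled and their union is dense. If $t\le B$, the optimum over $H_t(s)$ or $H_t(s,v)$ on each cone is attained among at most $n$ fixed points. If $t>B$, equation (2) gives at most $n^3(B+1)^2\le4n^7$ fixed candidates. Every vertex is the unique optimum for some $w$ in one of the cones, and the bound follows. □

By Theorem 1, the exponent $k\log n$ is optimal for $k\le\sqrt n$. Theorem 5 also shows that Algorithm 1 handles only $|A|^{O(k)}n^{O(k\log n)}$ points. The horizon enters only through its residues and the number $\gamma^t$.

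### 5.3 Periodicity and Random Transitions

Boundedness survives a limited amount of chance. In a stochastic MOMDP with expected rewards $r(s,a)$, the iteration is
$$H_t(s)=\operatorname{conv}\bigcup_aG_t(s,a),\qquad G_t(s,a)=r(s,a)+\gamma\sum_{s'}P(s'\mid s,a)H_{t-1}(s').$$
Call an action *random* if it has more than one possible successor.

**Theorem 6.** *Assume a common discount, and suppose that after a random action is taken at a state, that state can never be reached again. Then $N_t$ is eventually periodic, with period dividing $L$. In particular, it is bounded.*

*Proof.* Call a sequence of polytopes $K_t$ *regular* if there are finite sets $E_0,\dots,E_{L-1}\subset\mathbb R^k\times\mathbb R^k$ such that, for all large $t$,
$$K_t=\operatorname{conv}\{x+\gamma^ty:(x,y)\in E_{t\bmod L}\}.$$
Regularity is preserved by translation, scaling, fixed shifts of $t$, Minkowski sums, and convex hulls of finite unions.

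Let $H'_t(s,v)$ be the hulls of the graph formed by the non-random actions. They are regular by (2). We prove that $H_t(s)$ is regular by induction on the number of states reachable from $s$. Unrolling the iteration up to the first random action gives
$$H_t(s)=\operatorname{conv}\left(\bigcup_vH'_t(s,v)\ \cup\ \bigcup_{(v,a)}\ \bigcup_{i=0}^{t-1}\big(H'_i(s,v)+\gamma^iG_{t-i}(v,a)\big)\right),$$
where $(v,a)$ ranges over the random actions reachable from $s$. The successors of such an action cannot reach $v$, so $G_t(v,a)$ is regular by induction.

Choose $t_0\ge1$ beyond which all these regular descriptions hold. Let $i$ range over one residue class modulo $L$ within $[t_0,t-t_0]$. The term with index $i$ is generated by points
$$x+\gamma^i(y+x')+\gamma^ty',$$
where the finite set of quadruples $(x,y,x',y')$ does not depend on $i$. For a fixed quadruple, these points all lie between the ones for the least and greatest $i$. So we need only the terms with $i<t_0+L$ or $t-i<t_0+L$. Each term with fixed $i$, or with fixed $t-i$, is regular in $t$. Hence $H_t(s)$ is regular.

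Finally, for a finite set $E$, the set of real $\eta$ for which $\operatorname{conv}\{x+\eta y:(x,y)\in E\}$ has a given number of vertices is semialgebraic. That number is therefore constant for all small $\eta>0$. Take $\eta=\gamma^t$. □

## 6 Hulls Under Action-Dependent Discounts

The simplest kind of chance that can recur is a risk of ending the episode. An action that is otherwise deterministic, and is survived with probability $\gamma(e)/\gamma$, behaves exactly like an edge with discount $\gamma(e)$. This is the nonuniform discount model studied for a single objective by Post and Ye [2015].

Define the *rate* of a simple cycle $C$ to be $\gamma(C)^{1/|C|}$. Let $q\ge1$ be the largest number of different rates among the simple cycles that occur as loops of one walk.

**Theorem 7.**

*(a) For all $t\ge1$ we have $N_t\le c\,t^{\min(k,q)-1}$. The constant $c$ depends on $k$, the graph and the discounts, but not on the rewards.*

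*(b) Let $d\le k$. One state with $d$ self-loops of any $d$ different discounts has rewards for which $N_t\ge\binom{t-1}{d-1}$. So the exponent in (a) is optimal.*

*(c) Every graph with discounts for which $q\ge2$ has two-objective rewards for which $N_t=\Theta(t)$. So $N_t$ is bounded for all rewards if and only if $q=1$.*

Part (a) is proved in Section 8. We make no claim about general stochastic transitions, for which finite-horizon planning with $t$ given in binary is EXPTIME-complete even with one objective [Balaji et al., 2019].

*Proof of (b).* Let the discounts be $\gamma_1<\dots<\gamma_d$, and give loop $a$ the reward $\delta_a$. For a weight vector $w$, the optimal values satisfy
$$x_0=0,\qquad x_{j+1}=\max_af_a(x_j),\qquad f_a(x)=w_a+\gamma_ax.$$
Fix integers $0=t_0<t_1<\dots<t_d=t$. We construct a positive $w$ for which $a$ is the unique maximizer whenever $t_{a-1}\le j<t_a$.

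Start with $w_1=1$. Once $w_a$ is known, define $x_{j+1}=f_a(x_j)$ for $t_{a-1}\le j<t_a$. If $a<d$, pick $b_a$ strictly between $x_{t_a-1}$ and $x_{t_a}$, and define $w_{a+1}$ by $f_{a+1}(b_a)=f_a(b_a)$. Inductively the sequence $x_j$ is strictly increasing, because each $f_a$ is increasing and
$$f_{a+1}(x_{t_a})>f_{a+1}(b_a)=f_a(b_a)>f_a(x_{t_a-1})=x_{t_a}>b_a>0.$$
The same inequalities give $w_{a+1}=f_{a+1}(b_a)-\gamma_{a+1}b_a>0$. Set any remaining coordinates of $w$ to $1$.

The slopes $\gamma_a$ and the breakpoints $b_a$ both increase. So $f_a$ is the strict maximum on $(b_{a-1},b_a)$, where $b_0=-\infty$ and $b_d=\infty$. This interval contains the required $x_j$. Each of the $\binom{t-1}{d-1}$ choices of $t_1,\dots,t_{d-1}$ thus makes a different walk uniquely optimal, and gives a different vertex. □

*Proof of (c).* The upper bound is (a). For the lower bound, choose a simple cycle $C$, of rate $\beta$, from which a cycle of another rate is reachable. Start at a state of $C$. If some reachable rate exceeds $\beta$, let $\alpha$ be the largest reachable rate and put $\sigma=1$. Otherwise let $\alpha$ be the smallest and put $\sigma=-1$.

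Give each edge $e$ the first reward $-\sigma(1-\gamma(e))$. Give it the second reward $0$ if it lies on $C$, and $-1$ otherwise. The first coordinate telescopes, so $R(W)=(\sigma\gamma(W)-\sigma,\,-\chi(W))$, where $\chi(W)$ is the discounted number of edges off $C$.

Suppose $W$ first leaves $C$ with $i$ steps remaining, where $i=0$ if it never leaves. The following hold for some constant $K$.

1. If $i\ge1$, then $\chi(W)$ is within a factor $K$ of $\beta^{t-i}$. This follows by summing a geometric series from the first edge off $C$.
2. If $\sigma=1$, then $\gamma(W)\le K\beta^{t-i}\alpha^i$. If $\sigma=-1$, then $\gamma(W)\ge K^{-1}\beta^{t-i}\alpha^i$. To see this, decompose the last $i$ edges into simple cycles and a path of length less than $n$.
3. For each $0\le m\le t$, some walk $W_m$ has $\chi(W_m)\le K\beta^{t-m}$ and has $\gamma(W_m)$ within a factor $K$ of $\beta^{t-m}\alpha^m$. It follows $C$ for $t-m$ steps, then heads for a cycle of rate $\alpha$ and stays there.

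Fix $j$ with $j_0\le j\le t$, where $j_0$ is a large constant. Optimizing for the weights $(1,\alpha^j)$ is the same as maximizing
$$\Phi(W)=\frac{\sigma\gamma(W)-\alpha^j\chi(W)}{\beta^{t-j}\alpha^j}.$$
We claim that $d=i-j$ is bounded for every optimal walk.

If $\sigma=-1$, then $-\Phi(W_j)\le2K$. Every walk has $-\Phi(W)\ge K^{-1}(\alpha/\beta)^d$, and if $d>0$ it also has $-\Phi(W)\ge K^{-1}\beta^{-d}$. Since $\alpha<\beta<1$, these bound $d$ on both sides.

If $\sigma=1$, choose a constant $d_0$ with $\alpha^{-d_0}>K^2$. Then
$$\Phi(W_{j-d_0})\ge\beta^{d_0}(K^{-1}\alpha^{-d_0}-K),$$
which is a positive constant. Every walk has $\Phi(W)\le K(\alpha/\beta)^d$, which tends to zero as $d\to-\infty$. If $d>0$, it also has $\Phi(W)\le\beta^{-d}(K\alpha^d-K^{-1})$, which is negative for large $d$. This proves the claim.

An optimal vertex for $(1,\alpha^j)$ therefore has $\chi=\Theta(\beta^{t-j})$. Values of $j$ that are a large constant apart give different vertices, so $N_t=\Omega(t)$. □

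## 7 Deep Sea Treasure Revisited

The collinearity behind Corollary 3 can be seen directly in the standard Deep Sea Treasure environment [Vamplew et al., 2011]. A walk that collects a treasure of value $T$ on move $m$ has return
$$\left(\gamma^{m-1}T,\ -\frac{1-\gamma^m}{1-\gamma}\right).$$
For a fixed treasure, these points lie on one line. Each of the ten treasures therefore contributes at most two vertices, and the walks that collect nothing contribute one more. Hence $N_t\le21$ for every $t$.

So in the standard environment, a list of 101 vectors cannot consist only of vertices. We have not examined the implementation of Foote and Chu, and do not know whether their count reflects a variant of the environment or retained collinear points.

## 8 Appendix: Proof of the Upper Bound for Action-Dependent Discounts

We prove Theorem 7(a). We first show that every vertex comes from one of finitely many patterns of repeated cycles. We then count the vertices of each pattern.

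**Reduction to finitely many patterns.** Fix an order on the edges. Given a vertex $z$ of $H_t(s)$, let $W$ be the lexicographically least walk of length $t$ from $s$ with return $z$.

Suppose $CZC$ is a run of consecutive edges of $W$, where $C$ is a simple cycle. By Corollary 3, replacing it with either $CCZ$ or $ZCC$ preserves the return. Minimality gives both $ZC\le CZ$ and $CZ\le ZC$, so $CZ=ZC$. Commuting words are powers of a common word, and the edges of $C$ are distinct. Thus $Z$ is a power of $C$, possibly empty.

Now scan $W$ from the left. While at least $n$ edges remain, find a simple cycle $C$ among the next $n$ edges, and move past it and all copies of $C$ that immediately follow. By the previous paragraph, $C$ never occurs again. So $W$ consists of at most $\kappa$ powers of simple cycles, where $\kappa$ is the number of simple cycles counted with their starting states. The walks before, between and after these powers each have length less than $n$.

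Group the copies of each cycle $C$ into loops $C^{L/|C|}$ of length $L$, and absorb leftover copies into the next connecting walk. If two of these cycles have the same rate, their loops of length $L$ have the same discount. Corollary 3 then lets us transfer loops from one block to the other, without changing the return, until one block is empty. Hence $z$ is the return of a walk
$$W_0D_1^{u_1}W_1\cdots D_h^{u_h}W_h\tag{3}$$
with the following properties:

- each $D_i$ is closed and has length $L$, and each $u_i\ge1$;
- the discounts $\lambda_i=\gamma(D_i)$ are distinct, and $h\le q$;
- $\sum_i|W_i|\le(\kappa+1)(n+L)$.

Call $(W_0,D_1,\dots,D_h,W_h)$ the *pattern* of this walk. The number of patterns is bounded in terms of the graph alone. The pattern and $t$ determine $\sum_iu_i$, so each pattern gives at most $t^{q-1}$ vertices, and at most one if $h\le1$. It remains to show that a fixed pattern with $h\ge2$ gives $O(t^{k-1})$ vertices.

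**Comparing the blocks.** In the walk (3), let $p_i$ be the common price of the copies of $D_i$, and let $y_i$ be the discount accumulated by the end of block $i$. Define
$$c_i=\rho(D_i)-R(W_i)-\gamma(W_i)\rho(D_{i+1})\quad(i<h),\qquad c_h=\rho(D_h)-R(W_h).$$
These vectors do not depend on the $u_i$. Applying (1) at the end of each block and at the start of the next gives
$$p_i-p_{i+1}=y_ic_i\quad(i<h),\qquad p_h=y_hc_h.\tag{4}$$
Applying it at the start of the first block gives $z=R(W_0)+\gamma(W_0)\rho(D_1)-p_1$. If every $c_i$ is zero, then $p_1=0$ and the pattern gives only one point. We may therefore assume that some $c_i$ is nonzero.

Take any $w$ for which $z$ is optimal and which is not orthogonal to any nonzero $c_i$. Put $a_i=w\cdot p_i$. By (4), the $a_i$ are not all zero.

Adding a copy of $D_i$ and deleting a copy of $D_{i+1}$ preserves the length, and so does the reverse operation. Neither can improve the weighted return. Lemma 2 gives
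$$(1-\lambda_i)a_i+\Big(\lambda_i-\frac{\lambda_i}{\lambda_{i+1}}\Big)a_{i+1}\le0,\qquad\Big(1-\frac1{\lambda_i}\Big)a_i+\frac{1-\lambda_{i+1}}{\lambda_i}a_{i+1}\le0.$$
Equivalently,
$$\frac{1-\lambda_{i+1}}{1-\lambda_i}\,a_{i+1}\ \le\ a_i\ \le\ \frac{\lambda_{i+1}^{-1}-1}{\lambda_i^{-1}-1}\,a_{i+1}.\tag{5}$$

Both coefficients in (5) are positive. So $a_i=0$ if and only if $a_{i+1}=0$, and hence no $a_i$ is zero. Since $\lambda_i\ne\lambda_{i+1}$, the two coefficients lie strictly on the same side of $1$. The ratio $a_i/a_{i+1}$ lies between them, and so is bounded away from $0$, $1$ and $\infty$.

It follows that the numbers $|a_1-a_2|,\dots,|a_{h-1}-a_h|,|a_h|$ are positive and within a factor $K$ of one another, where $K$ depends only on $\lambda_1,\dots,\lambda_h$. By (4), these numbers are $y_i|w\cdot c_i|$. Since $y_i/y_{i-1}=\gamma(W_{i-1})\lambda_i^{u_i}$, we obtain
$$K^{-1}\ \le\ \frac{\gamma(W_{i-1})\,\lambda_i^{u_i}\,|w\cdot c_i|}{|w\cdot c_{i-1}|}\ \le\ K\qquad(2\le i\le h).\tag{6}$$

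**Counting.** Consider the hyperplanes orthogonal to the nonzero vectors among $c_1,\dots,c_h$ and
$$c_{i-1}\pm K^{\pm1}\gamma(W_{i-1})\lambda_i^u\,c_i\qquad(2\le i\le h,\ 1\le u\le t),$$
where the two signs are chosen independently. There are at most $5ht$ hyperplanes, and so at most $2(5ht)^{k-1}$ cells.

For each $i$, the set of values $u_i\in\{1,\dots,t\}$ satisfying (6) is the same for all $w$ in a cell. It has at most $1+2\log K/\log(1/\lambda_i)$ elements. The length $t$ then determines $u_1$ from $u_2,\dots,u_h$.

Every vertex is optimal for an open set of weights, and hence for a weight in some cell. The pattern therefore gives at most
$$2(5ht)^{k-1}\prod_{i=2}^h\left(1+\frac{2\log K}{\log(1/\lambda_i)}\right)$$
vertices. This bound does not involve the rewards. Summing over the patterns completes the proof. □

## References

Nikhil Balaji, Stefan Kiefer, Petr Novotný, Guillermo A. Pérez, and Mahsa Shirmohammadi. On the complexity of value iteration. In *International Colloquium on Automata, Languages, and Programming*, 2019.

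Leon Barrett and Srini Narayanan. Learning all optimal policies with multiple criteria. In *International Conference on Machine Learning*, pages 41–47, 2008.

Florian Barth, Stefan Funke, and Claudius Proissl. An upper bound on the number of extreme shortest paths in arbitrary dimensions. In *European Symposium on Algorithms*, 2022.

Patricia J. Carstensen. *The Complexity of Some Problems in Parametric Linear and Combinatorial Programming*. PhD thesis, University of Michigan, 1983.

Davis Foote and Brian Chu. Polynomial time approximate solutions to Markov decision processes with many objectives. CS 270 final project, UC Berkeley, n.d.

John C. Gittins. Bandit processes and dynamic allocation indices. *Journal of the Royal Statistical Society, Series B*, 41(2):148–177, 1979.

Dan Gusfield. *Sensitivity Analysis for Combinatorial Optimization*. PhD thesis, UC Berkeley, 1980.

Mark Hartmann and Cristina Arguelles. Transience bounds for long walks. *Mathematics of Operations Research*, 24(2):414–439, 1999.

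Eric H. Kuo. Viterbi sequences and polytopes. *Journal of Symbolic Computation*, 41(2):151–163, 2006.

Ketan Mulmuley and Pradyut Shah. A lower bound for the shortest path problem. *Journal of Computer and System Sciences*, 63(2):253–267, 2001.

Christos H. Papadimitriou and John N. Tsitsiklis. The complexity of Markov decision processes. *Mathematics of Operations Research*, 12(3):441–450, 1987.

Ian Post and Yinyu Ye. The simplex method is strongly polynomial for deterministic Markov decision processes. *Mathematics of Operations Research*, 40(4):859–868, 2015.

Jeremy F. Shapiro. Turnpike planning horizons for a Markovian decision model. *Management Science*, 14(5):292–300, 1968.

Peter Vamplew, Richard Dazeley, Adam Berry, Rustam Issabekov, and Evan Dekker. Empirical evaluation methods for multiobjective reinforcement learning algorithms. *Machine Learning*, 84(1–2):51–80, 2011.
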